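\documentclass[12pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\ba{\boldsymbol{\alpha}}
\def\br{\boldsymbol{\rho}}
\def\bn{\boldsymbol{\nu}}
\def\bph{\boldsymbol{\varphi}}
\def\bp{\mathbf{p}}
\def\bq{\mathbf{q}}
\def\bv{\mathbf{v}}
\def\bz{\mathbf{z}}
\def\be{\mathbf{e}}
\def\bR{\mathbf{R}}
\def\bN{\mathbf{N}}
\def\bT{\mathbf{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{On $m$-Dependent Tail Dependence Matrices\\
\Large Failure of Stabilization for $m\geq 3$ and a First-Order Description of the Constraint Polytope}
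\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tail dependence matrix (TDM) of $d$ successive observations from a stationary $m$-dependent sequence is a banded Toeplitz matrix with $m$ parameters. The parameter values for which such a matrix is a TDM form a polytope. Shyamalkumar and Tao proved that for $m=2$ this polytope is the same for all $d\geq 6$, and conjectured that it stabilizes for every $m$. We show that it stabilizes only for $m\leq 2$: for $3\leq m<d$, its distance from the limiting polytope in the maximum norm is of order $m/d$, with absolute constants. For each fixed $m$ we then give an explicit polytope with at most $2^m$ vertices that lies inside the constraint polytope and is within $O(d^{-3/2})$ of it. For each fixed $m\geq 16$ this error is of exact order $d^{-3/2}$, which rules out an exact linear programming formulation of fixed size with coefficients rational in $d$. Finally, we show that the realization problem for Toeplitz matrices of unrestricted bandwidth is NP-complete.
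\end{abstract}

\section{Introduction}
The tendency of two risks to be extreme together is commonly summarized by a single number. For random variables $X_1,X_2$ with continuous distribution functions $F_1,F_2$, this is the tail dependence coefficient
\[
\chi(X_1,X_2):=\lim_{u\downarrow 0}\Pr\left(F_1(X_1)\leq u \mid F_2(X_2)\leq u\right),
\]
whenever the limit exists. A matrix of the form $(\chi(X_i,X_j))_{1\leq i,j\leq d}$ is a tail dependence matrix (TDM), and using upper tails gives the same class. A modeler who specifies these coefficients faces the realization problem, which is to decide whether the specified matrix is a TDM.

\citet{EHW} identified TDMs with rescaled second moment matrices of Bernoulli vectors. \citet{FSS} studied the polytope that they form and listed its facets for $d\leq 6$, and \citet{KSSW} developed a membership test based on linear programming (LP). \citet{JNS} proved that the realization problem is NP-complete, and \citet{CFGLL} have recently given many-one reductions for the underlying correlation cone. So one has to look to structured families for tractable descriptions.

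\citet{ST} made a study of such families, among them the one arising from stationary $m$-dependent sequences. Given $\ba=(\alpha_1,\ldots,\alpha_m)$, put $\alpha_0=1$ and $\alpha_k=0$ for $k>m$, and let $\bT_d(\ba):=(\alpha_{|i-j|})_{1\leq i,j\leq d}$. For $d>m$, the constraint polytope and its limit are
\[
\cP_{d,m}:=\{\ba : \bT_d(\ba)\text{ is a TDM}\},\qquad \cP_{\infty,m}:=\bigcap_{d>m}\cP_{d,m}.
\]
These polytopes decrease with $d$. Proposition 4.1 of \cite{ST} describes $\cP_{d,m}$ by an LP with $(d-m+1)2^m$ variables. Proposition 4.2 of \cite{ST} removes the dependence on $d$ when $m=2$:
\begin{equation}\label{eq:two}
\cP_{d,2}=\{\ba\geq \mathbf{0}:\ \alpha_1+4\alpha_2\leq 2,\ 2\alpha_1-\alpha_2\leq 1\},\qquad d\geq 6.
\end{equation}
In their final section, the authors conjecture that $\cP_{d,m}$ is eventually constant in $d$ for every $m$. They also ask for provably good approximations to constraint polytopes that are hard to describe, and whether the Toeplitz class admits a polynomial time algorithm. We know of no later work that settles the conjecture or the latter question. Our main contribution is to determine what takes the place of \eqref{eq:two} for general $m$.

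In section 2, we construct a polytope $\cQ_{d,m}$, the convex hull of $2^m$ explicit points, with $\cP_{\infty,m}\subseteq\cQ_{d,m}\subseteq\cP_{d,m}$. In section 3, we disprove the conjecture for every $m\geq3$. With $\delta$ denoting Hausdorff distance in the maximum norm, Theorem \ref{thm:rate} gives
\[
\frac{m}{234\,d}\leq\delta(\cP_{d,m},\cP_{\infty,m})\leq\frac md,\qquad 3\leq m<d.
\]
In section 4, we show that $\cQ_{d,m}$ accounts for the whole of this gap to first order: for fixed $m$, Theorem \ref{thm:main} gives
\[
\delta(\cP_{d,m},\cQ_{d,m})=O(d^{-3/2}).
\]
In section 5, we show that this order is attained for each fixed $m\geq 16$. In section 6, we prove that the realization problem for Toeplitz matrices is NP-complete when the bandwidth is unrestricted.

\medskip
{\bf Notation:} We write $[d]$ for $\{1,\ldots,d\}$, $I_A$ for the indicator of $A$, and $\be_i$ for the $i$-th unit vector. Vectors indexed by lags carry a coordinate at lag $0$. Thus our polytopes lie in the hyperplane $\alpha_0=1$ of $\mathbb{R}^{m+1}$, which we identify with $\mathbb{R}^m$ when listing points or computing volumes. Constants implied by $O(\cdot)$ depend only on $m$ unless stated otherwise.

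\section{A Cluster Viewpoint of Banded Toeplitz TDMs}
In this section we set up one tool for constructing points of $\cP_{d,m}$ and another for constraining them. Both rest on the following form of Theorem 3.3 of \citet{EHW}; see also \cite{FSS,JNS}.

\begin{theorem}[\cite{EHW}]\label{thm:EHW}
A $d\times d$ matrix $(t_{ij})$ with unit diagonal is a TDM if and only if there are weights $\lambda_S\geq0$, $\emptyset\neq S\subseteq[d]$, such that $t_{ij}=\sum_{S\ni i,j}\lambda_S$ for all $i,j\in[d]$.
\end{theorem}

For $\bT_d(\ba)$, a set of positive weight has diameter at most $m$. We call a nonempty subset of $\mathbb{Z}$ of diameter at most $m$ a \emph{cluster}, and its class under translations its \emph{shape}. There are $2^m$ shapes, represented by the subsets of $\{0,\ldots,m\}$ that contain $0$. The mirror image of a shape $\sigma$ is denoted by $\sigma^*$.

Let $b(S)$ be the mean of the elements of a cluster $S$. For $k=0,\ldots,m$, define
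\begin{gather*}
U_k(S):=\{i+k/2-b(S):\ i,i+k\in S\},\\
\rho_k(S):=\frac{|U_k(S)|}{|S|},\qquad \nu_k(S):=\frac1{|S|}\sum_{u\in U_k(S)}u .
\end{gather*}
So $\br$ counts the pairs at each lag, while $\bn$ records where in the cluster they sit. These quantities depend only on the shape. Since $U_k(\sigma^*)=-U_k(\sigma)$, we have
\begin{equation}\label{eq:mirror}
\rho_0(\sigma)=1,\qquad \nu_0(\sigma)=0,\qquad \br(\sigma^*)=\br(\sigma),\qquad \bn(\sigma^*)=-\bn(\sigma).
\end{equation}
Throughout the paper we let
\begin{equation}\label{eq:Q}
h:=\frac{2}{d+2m},\qquad \cQ_{d,m}:=\conv\{\br(\sigma)+h\,\bn(\sigma):\ \sigma\text{ a shape}\}.
\end{equation}

The first tool lets the weight of a cluster vary with its position.

\begin{lemma}\label{lem:profile}
For each shape $\sigma$, let $f_\sigma:\mathbb{R}\to\mathbb{R}$ be non-negative on $[-1/h,1/h]$. Suppose that $\alpha_0=1$ and
\begin{equation}\label{eq:profile}
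\sum_\sigma\frac1{|\sigma|}\sum_{u\in U_k(\sigma)}f_\sigma(s-u)=\alpha_k,\qquad s\in\mathbb{R},\ k=0,\ldots,m.
\end{equation}
Then $\ba\in\cP_{d,m}$.
\end{lemma}
\begin{proof}
Give each cluster $S$ that meets $[d]$ the weight $f_\sigma(b(S)-(d+1)/2)/|S|$, where $\sigma$ is its shape. This is non-negative, as $1-m\leq b(S)\leq d+m$. The clusters of shape $\sigma$ containing $i$ and $i+k$ correspond one-to-one to the elements $u\in U_k(\sigma)$, through $b(S)=i+k/2-u$. Hence, by \eqref{eq:profile}, the clusters containing $i,i+k\in[d]$ have total weight $\alpha_k$. Now transfer the weight of each $S$ to $S\cap[d]$ and apply Theorem \ref{thm:EHW}.
\end{proof}

The second tool is an identity. Let $\lambda_S$ be weights for $\bT_d(\ba)$ as in Theorem \ref{thm:EHW}, and let $w$ be any real function. Multiplying the equation for the entry $(i,i+k)$ by $w(i+k/2)$ and summing over $i$ gives
\begin{equation}\label{eq:test}
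\sum_S\lambda_S\sum_{u\in U_k(S)}w(b(S)+u)=\alpha_k\sum_{i=1}^{d-k}w(i+k/2),\qquad k=0,\ldots,m.
\end{equation}

\begin{proposition}\label{prop:limit}
We have $\cP_{\infty,m}=\conv\{\br(\sigma):\sigma\text{ a shape}\}$. Moreover, for $d>m\geq1$,
\[
\cP_{\infty,m}\subseteq\cQ_{d,m}\subseteq\cP_{d,m}\qquad\text{and}\qquad \delta(\cP_{d,m},\cP_{\infty,m})\leq m/d.
\]
\end{proposition}
\begin{proof}
Fix $\sigma$. Take $f_\sigma(s)=(1-hs)/2$ and $f_{\sigma^*}(s)=(1+hs)/2$, adding the two if $\sigma=\sigma^*$, and let all other functions be zero. The left side of \eqref{eq:profile} is
\begin{equation}\label{eq:linear}
\frac1{2|\sigma|}\sum_{u\in U_k(\sigma)}\big[1-h(s-u)+1+h(s+u)\big]=\rho_k(\sigma)+h\nu_k(\sigma).
\end{equation}
So $\cQ_{d,m}\subseteq\cP_{d,m}$, by Lemma \ref{lem:profile} and convexity. Let $\mathcal{C}$ be the convex hull of the $\br(\sigma)$. Averaging the points in \eqref{eq:Q} for $\sigma$ and $\sigma^*$ shows that $\mathcal{C}\subseteq\cQ_{d,m}$.

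Now let $\ba\in\cP_{d,m}$. With $w\equiv1/d$, identity \eqref{eq:test} reads
\[
\sum_S\frac{\lambda_S|S|}{d}\,\rho_k(S)=\Big(1-\frac kd\Big)\alpha_k .
\]
The case $k=0$ shows that the left side is a convex combination. As $0\leq\alpha_k\leq1$, the point $\ba$ is within $m/d$ of $\mathcal{C}$. Letting $d\to\infty$ gives $\cP_{\infty,m}=\mathcal{C}$.
\end{proof}

\begin{remark}\label{rem:mm}
The description of $\cP_{\infty,m}$ uses only familiar ideas. The last step is Fej\'er averaging, and the point $\sum_\sigma p_\sigma\br(\sigma)$ lists the upper tail dependence coefficients of the moving maximum $Y_t=\max_\sigma\max_{i\in\sigma}p_\sigma Z_{\sigma,t-i}/|\sigma|$, where the $Z_{\sigma,t}$ are independent unit Fr\'echet variables. Moving maxima are used in this way for $m=2$ in \cite{ST}. In particular, $\cP_{\infty,m}$ is exactly the set of coefficients of stationary $m$-dependent sequences. The new ingredient is the term $h\bn(\sigma)$, which comes from gradually replacing a shape by its mirror image.
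\end{remark}

\section{The Stabilization Conjecture}
For $m\leq2$ every shape is its own mirror image, so $\bn$ vanishes, in agreement with \eqref{eq:two}. The first asymmetric shape appears at $m=3$.

\begin{example}\label{ex:three}
Let $m=3$ and $\sigma_0=\{0,1,3\}$. At lags $1,2,3$ we have $\br(\sigma_0)=(1,1,1)/3$ and $\bn(\sigma_0)=(-5,4,1)/18$. So by Proposition \ref{prop:limit},
\begin{equation}\label{eq:beta}
\boldsymbol{\beta}^{(d)}:=\frac13(1,1,1)+\frac{1}{9(d+6)}(-5,4,1)\in\cP_{d,3},\qquad \beta^{(d)}_2+2\beta^{(d)}_3=1+\frac{2}{3(d+6)}.
\end{equation}
Let $r_k(S)$ be the number of $i$ with $i,i+k\in S$. Every set of diameter at most $3$ satisfies
\begin{equation}\label{eq:r}
r_2+2r_3\leq r_0.
\end{equation}
Indeed, $r_3=0$ if the diameter is less than $3$, and otherwise $r_3=1$ and $r_2=r_0-2$. Hence $\alpha_2+2\alpha_3\leq1$ on $\cP_{\infty,3}$, and $\boldsymbol{\beta}^{(d)}$ lies outside $\cP_{\infty,3}$ for every $d$. \hfill$\qed$
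\end{example}

Dilating this example shows that the bound in Proposition \ref{prop:limit} has the right order in both $m$ and $d$.

\begin{theorem}\label{thm:rate}
For all $3\leq m<d$,
\[
\frac{m}{234\,d}\leq\delta(\cP_{d,m},\cP_{\infty,m})\leq\frac md .
\]
Consequently, the sequence $(\cP_{d,m})_{d>m}$ is eventually constant if and only if $m\leq2$.
\end{theorem}
\begin{proof}
The upper bound is in Proposition \ref{prop:limit}. For the lower bound, let $q=\lfloor m/3\rfloor$, so that $3q\leq m\leq5q$. A set of diameter $4$ or $5$ has $r_2\leq r_0-1$, $r_3\leq3$ and $r_4+r_5\geq1$. Together with \eqref{eq:r}, this gives $r_2+2r_3-5(r_4+r_5)\leq r_0$ for every set of diameter at most $5$. Split a cluster into its residue classes modulo $q$, apply this inequality to each class rescaled by $1/q$, and add. By Proposition \ref{prop:limit} we obtain
\begin{equation}\label{eq:valid}
\alpha_{2q}+2\alpha_{3q}-5\alpha_{4q}-5\alpha_{5q}\leq1\qquad\text{on }\cP_{\infty,m}.
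\end{equation}

Let $n=\lceil d/q\rceil\geq4$. Put $\alpha_{kq}=\beta^{(n)}_k$ for $k=1,2,3$, and let $\ba$ vanish at all other positive lags. After grouping indices by residue, $\bT_d(\ba)$ is block diagonal, and each block is a principal submatrix of $\bT_n(\boldsymbol{\beta}^{(n)})$. So $\ba\in\cP_{d,m}$ by Theorem \ref{thm:EHW}. Since $n+6\leq d/q+7\leq12d/m$, it follows from \eqref{eq:beta} that $\ba$ violates \eqref{eq:valid} by at least $m/(18d)$. The absolute values of the coefficients in \eqref{eq:valid} sum to $13$, and the lower bound follows.

An eventually constant sequence would reach $\cP_{\infty,m}$, which is now excluded for $m\geq3$. The case $m=2$ is \eqref{eq:two}, and the case $m=1$ is its section $\alpha_2=0$.
\end{proof}

\section{Reducing Complexity: A First-Order Description}
The construction behind $\cQ_{d,m}$ uses only weights that are affine in the position of a cluster. We now show that arbitrary weights gain nothing further at order $1/d$. As a result, an LP with $2^m$ variables and $m+1$ equations decides membership in $\cP_{d,m}$ up to an error of $O(d^{-3/2})$, and never accepts a matrix that is not a TDM. We need the following error bound.

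\begin{lemma}[\citet{Hoffman}]\label{lem:hoffman}
For every real matrix $\mathbf{A}$ there is a constant $H$ with the following property. If $\{\mathbf{y}:\mathbf{A}\mathbf{y}\leq\mathbf{b}\}$ is nonempty, then the distance of any $\mathbf{x}$ from this set is at most $H\max_i(\mathbf{A}\mathbf{x}-\mathbf{b})_i^+$.
\end{lemma}

\begin{theorem}\label{thm:main}
For every $m\geq1$ there is a constant $C_m$ such that, for all $d>m$,
\[
\cQ_{d,m}\subseteq\cP_{d,m}\qquad\text{and}\qquad\delta(\cP_{d,m},\cQ_{d,m})\leq C_m\,d^{-3/2}.
\]
\end{theorem}
\begin{proof}
The inclusion is in Proposition \ref{prop:limit}. Both polytopes lie in $[0,1]^m$, so we may assume that $d$ is large. Let $\ba\in\cP_{d,m}$, with weights $\lambda_S$. Let $\bR$ and $\bN$ be the $(m+1)\times2^m$ matrices with columns $\br(\sigma)$ and $\bn(\sigma)$.

{\it Step 1: Three averages of the weights.} Put $n=\lfloor\sqrt d\rfloor$, $J^-=[m,m+n)$ and $J^+=[d-m-n,d-m)$. Define the trapezoid
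\[
w(x):=\frac1n\int_{-\infty}^x\big(I_{J^-}(t)-I_{J^+}(t)\big)\,dt,\qquad W:=\int w=d-2m-n .
\]
Define non-negative vectors $\bp,\bq^-,\bq^+$ by the following sums over clusters $S$ of shape $\sigma$:
\[
p_\sigma:=\frac1W\sum_S\lambda_S|S|\,w(b(S)),\qquad q^\pm_\sigma:=\frac1n\sum_S\lambda_S|S|\,I_{J^\pm}(b(S)).
\]

We apply \eqref{eq:test} to $I_{J^-}$, $I_{J^+}$ and $w$. These functions vanish outside $[m,d-m]$, so the sum on the right of \eqref{eq:test} may be extended to all $i\in\mathbb{Z}$. It equals $n$ for each indicator. It equals $W$ for $w$, because the trapezoidal and midpoint rules are exact for continuous piecewise linear functions with integer knots.

For the left side, call $S$ \emph{exceptional} if $b(S)$ is within $m$ of an endpoint of $J^-$ or $J^+$. All elements of such a cluster are within $2m$ of that endpoint. Since $\sum_{S\ni i}\lambda_S=1$ for each $i\in[d]$, the sum of $\lambda_S|S|$ over exceptional clusters is at most $4(4m+1)$. Note also that $|u|\leq m$ for $u\in U_k(S)$, and that $|U_k(S)|\leq|S|$. If $S$ is not exceptional, then $I_{J^\pm}(b(S)+u)=I_{J^\pm}(b(S))$ for $u\in U_k(S)$, and
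\[
\sum_{u\in U_k(S)}w(b(S)+u)=|S|\Big(w(b(S))\rho_k(S)+\frac{I_{J^-}(b(S))-I_{J^+}(b(S))}{n}\,\nu_k(S)\Big).
\]
If $S$ is exceptional, the last identity holds with an error of at most $2m|S|/n$, as $w$ is $(1/n)$-Lipschitz. Therefore
\begin{equation}\label{eq:avg}
\bR\bq^\pm=\ba+O(1/n),\qquad W\ba=W\bR\bp+\bN(\bq^--\bq^+)+O(1/n).
\end{equation}

{\it Step 2: Reflection.} Let $q_\sigma:=(q^-_\sigma+q^+_{\sigma^*})/2$. By \eqref{eq:mirror} and \eqref{eq:avg},
\begin{equation}\label{eq:refl}
\bR\bq=\ba+O(1/n),\qquad \ba=\bR\bp+\frac2W\bN\bq+O\Big(\frac1{nd}\Big).
\end{equation}
The lag $0$ coordinate of the first relation shows that $\bq=O(1)$. The two relations then give $\bR\bq-\bR\bp=O(1/n)$.

{\it Step 3: Replacing $\bp$ and $\bq$ by one vector.} The system $\bR\mathbf{x}=\bR\bp$, $\mathbf{x}\geq\mathbf{0}$, has the solution $\bp$, its matrix depends only on $m$, and $\bq$ violates it by $O(1/n)$. By Lemma \ref{lem:hoffman}, it has a solution $\mathbf{x}=\bq+O(1/n)$. As $2/W=h+O(n/d^2)$, the second relation in \eqref{eq:refl} becomes
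\[
\ba=(\bR+h\bN)\mathbf{x}+O\Big(\frac1{nd}+\frac n{d^2}\Big)=(\bR+h\bN)\mathbf{x}+O(d^{-3/2}).
\]
Its lag $0$ coordinate gives $\sum_\sigma x_\sigma=1+O(d^{-3/2})$. Dividing $\mathbf{x}$ by this sum yields a point of $\cQ_{d,m}$ within $O(d^{-3/2})$ of $\ba$.
\end{proof}

The theorem tells us how far each supporting hyperplane of the limiting polytope is displaced in dimension $d$, and it gives an expansion of the volume.

\begin{corollary}\label{cor:exp}
Fix $m\geq1$ and let $d\to\infty$.
\begin{enumerate}
\item Fix a vector $\mathbf{c}$, and let $\mathcal{M}$ be the set of shapes maximizing $\mathbf{c}\cdot\br(\sigma)$. Then, with an implied constant depending also on $\mathbf{c}$,
\[
\max_{\ba\in\cP_{d,m}}\mathbf{c}\cdot\ba=\max_{\ba\in\cP_{\infty,m}}\mathbf{c}\cdot\ba+\frac2d\max_{\sigma\in\mathcal{M}}|\mathbf{c}\cdot\bn(\sigma)|+O(d^{-3/2}).
\]
\item There is a constant $\kappa_m$, positive if and only if $m\geq3$, such that
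\[
\vol\cP_{d,m}=\vol\cP_{\infty,m}+\kappa_m/d+O(d^{-3/2}).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main} and convexity, replacing $\cP_{d,m}$ by $\cQ_{d,m}$ changes each left side by $O(d^{-3/2})$. The first part then follows from \eqref{eq:mirror} and \eqref{eq:Q}.

For the second part, every determinant formed from $m+1$ of the vectors $\br(\sigma)+h\bn(\sigma)$ is a polynomial in $h$, and so has constant sign for small $h>0$. Hence one fixed family of index sets triangulates their convex hull for all small $h>0$, and the volume of the hull is a polynomial in $h$. This gives the expansion. For $m\leq2$ we have $\kappa_m=0$, as $\bn$ vanishes. Let $m\geq3$. The polytope $\cP_{\infty,m}$ has full dimension, since it contains $\mathbf{0}$ and each $\be_k/2$. By Theorem \ref{thm:rate} and Lemma \ref{lem:hoffman}, some point of $\cP_{d,m}$ lies at height at least $c/d$ beyond one of its facets, where $c>0$ depends only on $m$. The pyramid over that facet with this point as apex lies in $\cP_{d,m}$, whence $\kappa_m>0$.
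\end{proof}

\noindent\emph{Example \ref{ex:three} (Continued)} The vertices of $\cP_{\infty,3}$ are $\mathbf{0}$, the three points $\be_k/2$, and $(\frac23,\frac13,0)$, $(\frac13,\frac13,\frac13)$, $(\frac34,\frac12,\frac14)$. Its facets are given by $\ba\geq\mathbf{0}$ and
\begin{align*}
-\alpha_1+2\alpha_2+2\alpha_3&\leq1,& -\tfrac12\alpha_1+2\alpha_2+\tfrac32\alpha_3&\leq1,& \alpha_2+2\alpha_3&\leq1,\\
\tfrac12\alpha_1+2\alpha_2-\tfrac32\alpha_3&\leq1,& 2\alpha_1-2\alpha_2+2\alpha_3&\leq1,& 2\alpha_1-\alpha_2&\leq1.
\end{align*}
The pyramids over these six facets with apex $\mathbf{0}$ have volumes $2,2,1,2,3,1$, in units of $1/144$. The vertex $\br(\sigma_0)$ lies on the three facets in the first row, whose left sides take the values $5/6$, $2/3$, $1/3$ at $\bn(\sigma_0)$. So for large $d$ the polytope $\cQ_{d,3}$ arises by moving this one vertex to $\boldsymbol{\beta}^{(d)}$, which adds volume $5h/216$. Hence
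\[
\vol\cP_{d,3}=\frac{11}{144}+\frac5{108\,d}+O(d^{-3/2}).
\]

\section{On the Order of the Approximation Error}
The windows of length $\sqrt d$ in the proof of Theorem \ref{thm:main} reflect a real effect. With enough shapes available, the affine weights in \eqref{eq:linear} can be made slightly steeper. They then become negative within a distance of order $\sqrt d$ from the ends of $[d]$, and this can be repaired by exponentially decaying weights that contribute nothing to the matrix.

\begin{theorem}\label{thm:sharp}
For every $m\geq16$ there is a constant $c_m>0$ such that $\delta(\cP_{d,m},\cQ_{d,m})\geq c_m\,d^{-3/2}$ for all sufficiently large $d$.
\end{theorem}

Towards the proof, fix $m\geq16$ and let $D:=\{1,3,4,9,13,14,16\}$. The unordered pairs $\{a,b\}$ with $a,b,a+b\in D$, allowing $a=b$, are
\[
\{1,3\},\quad\{1,13\},\quad\{3,13\},\quad\{4,9\}.
\]
A four-point set with successive gaps $a,b,c$ and all lags in $D$ would need $\{a,b\}$, $\{b,c\}$ and $\{a+b,c\}$ to be in this list, which is impossible. So the shapes with all positive lags in $D$ are the singleton, the pairs $\{0,k\}$ with $k\in D$, and the four triples in the table below together with their mirror images. The table also records values of the linear forms
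\begin{align*}
L(\bv)&:=v_1+v_3+v_4+2(v_9+v_{14}+v_{16})-v_0,\\
\Psi(\bv)&:=\tfrac12(v_1+3v_3+4v_4)-\tfrac43(v_1+v_3+v_4-v_{13}).
\end{align*}
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
$\sigma$ & Lags & $18\,\bn(\sigma)$ at these lags & $L(\bn(\sigma))=\Psi(\br(\sigma))$\\ \hline
$\{0,k\}$, $k=9,14,16$ & $k$ & $0$ & $0$\\
$A=\{0,1,4\}$ & $1,3,4$ & $-7,\ 5,\ 2$ & $0$\\
$E_1=\{0,13,14\}$ & $1,13,14$ & $27,\ -15,\ -12$ & $1/6$\\
$E_3=\{0,13,16\}$ & $3,13,16$ & $29,\ -19,\ -10$ & $1/2$\\
$E_4=\{0,4,13\}$ & $4,13,9$ & $-22,\ 5,\ 17$ & $2/3$\\ \hline
\end{tabular}
\end{center}
Let $\cB$ consist of the seven shapes in the table, and $\cF$ of the eleven obtained by including their mirror images. In this section $j$ ranges over $\{1,3,4\}$. We note the following.
\begin{enumerate}
\item[(a)] $L(\br(\sigma))=0$ for $\sigma\in\cF$, and $L(\br(\sigma))\leq-1/2$ for the other shapes with all positive lags in $D$.
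\item[(b)] $\Psi(\bn(A))=4/9$.
\item[(c)] The restrictions to $D$ of $\br(\sigma)$, $\sigma\in\cB$, are linearly independent. Indeed, in a vanishing combination with coefficients $y_\sigma$, lag $j$ gives $y_{E_j}=-y_A$ and lag $13$ gives $\sum_jy_{E_j}=0$. So these four coefficients vanish, and hence so do those of the pairs.
\end{enumerate}
For real $\theta$, define
\[
\varphi_k(\sigma,\theta):=\frac1{|\sigma|}\sum_{u\in U_k(\sigma)}e^{\theta u},\qquad k=0,\ldots,m.
\]
Then $\bph(\sigma^*,\theta)=\bph(\sigma,-\theta)$, and $\bph(\sigma,\theta)=\br(\sigma)+\theta\bn(\sigma)+O(\theta^2)$ as $\theta\to0$. The next lemma supplies the decaying weights.

\begin{lemma}\label{lem:kernel}
There is a constant $G\geq1$ such that for all small $\theta>0$ there are numbers $g_\sigma\in[-G,G]$, $\sigma\in\cF$, with
\[
\sum_{\sigma\in\cF}g_\sigma\,\bph(\sigma,\theta)=\mathbf{0}\qquad\text{and}\qquad g_{E_1^*}=g_{E_3^*}=g_{E_4^*}=\theta .
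\]
\end{lemma}
\begin{proof}
Let $\boldsymbol{\xi}(\theta):=(\bph(A,\theta)-\bph(A^*,\theta))/(2\theta)=\bn(A)+O(\theta^2)$. Consider the following equation in the eight unknowns $y_\sigma$ and $\tau$:
\begin{equation}\label{eq:kernel}
\sum_{\sigma\in\cB}y_\sigma\bph(\sigma,\theta)+\tau\boldsymbol{\xi}(\theta)+\sum_j\bph(E_j^*,\theta)=\mathbf{0}.
\end{equation}
Its left side $\bv$ is supported on $\{0\}\cup D$. So \eqref{eq:kernel} is equivalent to the eight equations $v_k=0$, $k\in D$, and $L(\bv)/\theta=0$. By (a) and $L(\bn(A))=0$, the coefficients and constant terms of these equations converge as $\theta\downarrow0$. The limiting homogeneous system is
\[
\sum_{\sigma\in\cB}y_\sigma\rho_k(\sigma)+\tau\nu_k(A)=0\quad(k\in D),\qquad\sum_{\sigma\in\cB}y_\sigma L(\bn(\sigma))=0 .
\]
Apply $\Psi$ to the first group of equations and subtract the last equation. By the table and (b), this gives $4\tau/9=0$, and then (c) gives $y_\sigma=0$ for all $\sigma$. So the limiting matrix is invertible, and \eqref{eq:kernel} has a solution that stays bounded as $\theta\downarrow0$. Multiplying \eqref{eq:kernel} by $\theta$ proves the lemma, with $g_A=\theta y_A+\tau/2$, $g_{A^*}=-\tau/2$, and $g_\sigma=\theta y_\sigma$ for the other $\sigma\in\cB$.
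\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $d$ be large. Put $\theta=\sqrt h$, $\varepsilon=1/(2G)$ and $h'=h(1+\varepsilon\theta/2)$, and define
\[
\ba:=\frac1{11}\sum_{\sigma\in\cF}\br(\sigma)+\frac{2h'}{11}\sum_j\bn(E_j).
\]

{\it Membership in $\cP_{d,m}$:} Let $t_\sigma$ equal $-1$ for $\sigma=E_j$, $1$ for $\sigma=E_j^*$, and $0$ otherwise. Let $f_\sigma=0$ for $\sigma\notin\cF$, and for $\sigma\in\cF$ let
\[
11f_\sigma(s):=1+t_\sigma h's+\varepsilon g_\sigma e^{-\theta(1/h+s)}+\varepsilon g_{\sigma^*}e^{-\theta(1/h-s)} .
\]
The two exponential terms contribute multiples of $\sum_\sigma g_\sigma\varphi_k(\sigma,\theta)$ and $\sum_\sigma g_{\sigma^*}\varphi_k(\sigma^*,\theta)$ to the left side of \eqref{eq:profile}. Both sums vanish by Lemma \ref{lem:kernel}. The affine terms contribute $\alpha_k$, by the computation in \eqref{eq:linear}. So \eqref{eq:profile} holds.

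It remains to check non-negativity for $|s|\leq1/h$. There the exponential terms add up to at least $-2\varepsilon G=-1$, so $f_\sigma(s)\geq0$ whenever $t_\sigma s\geq0$. As $f_{\sigma^*}(s)=f_\sigma(-s)$, the only case left is $\sigma=E_j^*$ with $s\leq0$. Put $y=1/h+s\geq0$, so that $1+h's=-\varepsilon\theta/2+h'y$. Using $g_\sigma=\theta$, $e^{-\theta y}\geq1-\theta y$ and $\theta^2=h$, we get
\[
11f_\sigma(s)\geq\frac{\varepsilon\theta}2+(h'-\varepsilon h)y-\varepsilon Ge^{-1/\theta}.
\]
This is non-negative for small $\theta$. So $\ba\in\cP_{d,m}$ by Lemma \ref{lem:profile}.

{\it Distance from $\cQ_{d,m}$:} Consider the linear form
\[
\Lambda(\bv):=L(\bv)-h\Psi(\bv)-9(m+1)\sum_{k\in[m]\setminus D}v_k .
\]
A shape with a positive lag $k\notin D$ has $\rho_k(\sigma)\geq1/(m+1)$, and every shape has $L(\br(\sigma))\leq8$. With (a), this gives $\Lambda(\br(\sigma)+h\bn(\sigma))\leq-1/2+O(h)$ for $\sigma\notin\cF$. For $\sigma\in\cF$, the table and \eqref{eq:mirror} give $L(\bn(\sigma))\leq\Psi(\br(\sigma))$, and so
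\[
\Lambda(\br(\sigma)+h\bn(\sigma))\leq-h^2\Psi(\bn(\sigma))=O(h^2).
\]
Thus $\Lambda\leq O(h^2)$ on $\cQ_{d,m}$. On the other hand, the last column of the table sums to $4/3$, so $L(\ba)=8h'/33$ and $\Psi(\ba)=8/33+O(h)$. Hence
\[
\Lambda(\ba)=\frac8{33}(h'-h)+O(h^2)=\frac{4\varepsilon}{33}h^{3/2}+O(h^2).
\]
Since the coefficients of $\Lambda$ are $O(1)$, the theorem follows.
\end{proof}

After Theorem \ref{thm:rate}, one might hope to rescue the conjecture by allowing a fixed list of inequalities whose coefficients vary rationally with $d$, as those defining $\cQ_{d,m}$ do. For $m\geq16$ this fails too, even with auxiliary variables.

\begin{corollary}\label{cor:rational}
Let $m\geq16$. There are no matrices $\mathbf{A}(d),\mathbf{B}(d)$ and vector $\mathbf{b}(d)$, of fixed sizes and with entries that are real rational functions of $d$, such that for all large $d$
\[
\cP_{d,m}=\{\ba:\ \mathbf{A}(d)\ba+\mathbf{B}(d)\mathbf{y}\leq\mathbf{b}(d)\text{ for some }\mathbf{y}\}.
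\]
\end{corollary}
\begin{proof}
Suppose that there were. A rational function has constant sign for large $d$, so Fourier--Motzkin elimination of $\mathbf{y}$ takes the same course for all large $d$. By Cramer's rule, the vertices of $\cP_{d,m}$ are then eventually given by a fixed finite list of vectors of rational functions. The distance from each vertex to $\cQ_{d,m}$ is the value of an LP of fixed size with coefficients rational in $d$. By the same argument it is eventually rational in $d$, and so is the largest of these distances, $\delta(\cP_{d,m},\cQ_{d,m})$. But no rational function has exact order $d^{-3/2}$, contradicting Theorems \ref{thm:main} and \ref{thm:sharp}.
\end{proof}

\section{On Testing Membership of Arbitrary Toeplitz Matrices}
The size of \eqref{eq:Q} is exponential in $m$. In this section we show that, unless $\mathrm{P}=\mathrm{NP}$, no exact test runs in polynomial time when $m$ is allowed to grow with $d$. The correlation cone consists of the symmetric $n\times n$ matrices $\boldsymbol{\Gamma}=(\gamma_{ij})$ for which
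\begin{equation}\label{eq:cone}
\gamma_{ij}=\sum_{K\ni i,j}\mu_K\qquad\text{for some }\mu_K\geq0,\ \emptyset\neq K\subseteq[n].
\end{equation}
By Theorem 2.1 of \citet{CFGLL}, membership of a rational matrix in this cone is NP-complete under many-one reductions. We use the standard device of a Sidon-type sequence to give each entry of $\boldsymbol{\Gamma}$ its own lags. We also force the clusters to be symmetric, which removes the freedom exploited in the earlier sections.

\begin{theorem}\label{thm:np}
It is NP-complete to decide, given rationals $\alpha_1,\ldots,\alpha_{d-1}$, whether the Toeplitz matrix $(\alpha_{|i-j|})_{1\leq i,j\leq d}$ with $\alpha_0=1$ is a TDM.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:EHW} the problem is a special case of membership in the correlation cone, so it is in NP. For hardness, let $\boldsymbol{\Gamma}$ be given. After disposing of trivial cases and scaling, we may assume that it has non-negative entries and trace $1$.

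Choose a vector $\mathbf{a}$ of $n$ odd positive integers such that
\begin{equation}\label{eq:sidon}
\bz\cdot\mathbf{a}\neq0\qquad\text{for all }\bz\in\mathbb{Z}^n\text{ with }0<\|\bz\|_1\leq6 .
\end{equation}
When the $a_i$ are chosen one at a time, at most $6(2n+1)^5$ values are excluded at each step. So the greedy choice takes polynomial time and gives polynomially bounded $a_i$. Let $m=2\max_ia_i$ and $d=m^2+6m$. Put
\[
\alpha_{2a_i}=\gamma_{ii}/2,\qquad\alpha_{a_i+a_j}=\alpha_{|a_i-a_j|}=\gamma_{ij}\quad(i<j),
\]
and let $\ba$ vanish at all other positive lags. The listed lags are distinct by \eqref{eq:sidon}. We claim that $\bT_d(\ba)$ is a TDM if and only if \eqref{eq:cone} holds.

For $c\in\mathbb{Z}$ and $\emptyset\neq K\subseteq[n]$, let $S_{c,K}:=\{c\pm a_i:i\in K\}$. By \eqref{eq:sidon}, for $i\neq j$ and either choice of sign,
\begin{equation}\label{eq:pairs}
\begin{aligned}
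\{c-a_i,c+a_i\}\subseteq S_{c',K}&\iff i\in K\text{ and }c'=c;\\
\{c+a_i,c\pm a_j\}\subseteq S_{c',K}&\iff i,j\in K\text{ and }c'\in\{c,\ c+a_i\pm a_j\}.
\end{aligned}
\end{equation}

{\it Sufficiency Part:} Given \eqref{eq:cone}, assign the weight $\mu_K/2$ to every $S_{c,K}$. The sets containing a given integer have total weight $\sum_i\gamma_{ii}=1$. By \eqref{eq:pairs}, those containing a given pair at lag $k$ have total weight $\alpha_k$. Intersecting the sets with $[d]$ shows that $\bT_d(\ba)$ is a TDM.

{\it Necessity Part:} Let $\lambda_S$ be weights for $\bT_d(\ba)$. We first show that every $S\subseteq(m,d-m]$ of positive weight is of the form $S_{c,K}$.

Let $\lambda_S>0$ and $x\in S$. Each other $y\in S$ equals $x+\bz(y)\cdot\mathbf{a}$ for a unique integer vector with $\|\bz(y)\|_1=2$. For distinct $y,y'\in S\setminus\{x\}$, the difference $y-y'$ is also represented by a vector of norm $2$. By \eqref{eq:sidon}, that vector is $\bz(y)-\bz(y')$, and so
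\begin{equation}\label{eq:lift}
\|\bz(y)-\bz(y')\|_1=2 .
\end{equation}
Call two integers \emph{partners} if their distance is $2a_i$ for some $i$. By \eqref{eq:lift}, $x$ has at most one partner in $S$. If $m<x\leq d-m$, then all $2n$ partners $y$ of $x$ lie in $[d]$, and $\sum_y\alpha_{|x-y|}=\sum_i\gamma_{ii}=1$. This is the total weight of the sets containing $x$. So each of these sets with positive weight contains exactly one partner of $x$.

Now suppose that $S\subseteq(m,d-m]$. Pick partners $x$ and $x+2a_i$ in $S$, and let $c=x+a_i$. For any other $y\in S$ we have $\|\bz(y)\|_1=\|\bz(y)-2\be_i\|_1=2$. This forces $\bz(y)=\be_i\pm\be_j$ with $j\neq i$, that is, $y=c\pm a_j$. The partner of $y$ in $S$ is neither $x$ nor $x+2a_i$, so it has the same form. By \eqref{eq:sidon} it is $c\mp a_j$. Hence $S=S_{c,K}$ for some $K$.

Let $B_{ij}(c)$ be the total weight of the sets $S_{c,K}$ with $i,j\in K$. For $3m\leq c\leq d-3m$, any cluster containing one of the points $c\pm a_i$ lies in $(m,d-m]$. So \eqref{eq:pairs} gives, for such $c$ and $i\neq j$,
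\[
B_{ii}(c)=\gamma_{ii}/2,\qquad B_{ij}(c)+B_{ij}(c+a_i\pm a_j)=\gamma_{ij}.
\]
Fix $i,j$ with $a_i>a_j$, and let $u=a_i+a_j$ and $v=a_i-a_j$, both even. In this range of $c$, a step of length $u$ or $v$ multiplies $B_{ij}(c)-\gamma_{ij}/2$ by $-1$. From $3m$ we can reach $3m+uv/2\leq d-3m$ either by $v/2$ steps of length $u$ or by $u/2$ steps of length $v$. The two numbers of steps have opposite parity, as their sum $a_i$ is odd. Hence $B_{ij}(3m)=\gamma_{ij}/2$. Thus \eqref{eq:cone} holds with $\mu_K=2\lambda_{S_{3m,K}}$.
\end{proof}

\section{Conclusion and Discussion}
The stabilization found by \citet{ST} for $m=2$ holds exactly for those $m$ at which all clusters are symmetric. For every $3\leq m<d$ there are banded Toeplitz TDMs that no stationary $m$-dependent sequence realizes. For fixed $m$, all of them are accounted for, up to $O(d^{-3/2})$, by a linear drift from each shape to its mirror image. In practice, a modeler who intends a stationary sequence should test against $\cP_{\infty,m}$, since for $m\geq3$ no single finite dimension suffices.

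It is instructive to compare this with \citet{GKLS}, who discuss the fact that a locally translation invariant law on an interval of $\mathbb{Z}$ always has a stationary extension. There all marginals are assumed to be shift invariant. A Toeplitz TDM imposes invariance only on pairs, and Example \ref{ex:three} shows that the weights of triples can then drift across an arbitrarily long interval. On the computational side, Theorem \ref{thm:np} strengthens the NP-completeness theorem of \citet{JNS} by restricting the input to Toeplitz matrices.

Some questions remain. For $3\leq m\leq15$ we have only the upper bound of Theorem \ref{thm:main}, and the true order of $\delta(\cP_{d,m},\cQ_{d,m})$ may be smaller. The constant $C_m$ comes from Lemma \ref{lem:hoffman}, and we have not estimated its growth in $m$. Finally, Corollary \ref{cor:rational} concerns LP formulations only. It leaves open whether, for fixed $m$, exact membership in $\cP_{d,m}$ can be decided in time polynomial in $\log d$ and the size of $\ba$.

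\end{document}
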